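# On the Fisher Information in the Generalized Sufficient Statistic Based on the Logarithmic Norm Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-law family of type $\mathcal M^{(\alpha,\beta)}$ has a statistic of fixed dimension that is sufficient for the generalized likelihood of the logarithmic norm relative entropy (LNRE). We ask how much of the ordinary Fisher information of the sample this statistic retains. Assuming only smoothness and consistency, we obtain a sharp asymptotic upper bound. For densities without flat pieces, it equals the full information if and only if $\alpha=1$. For Student's $t$-distributions with $\nu\ge1$ degrees of freedom we compute the limiting information, which undergoes a phase transition in the bandwidth $b_n$ of the underlying density estimate. The statistic is asymptotically sufficient in the classical sense if and only if $\alpha=1$ and $n^{(\nu^2+\nu-4)/(4\nu)}b_n\to\infty$. This can be arranged exactly when $\nu>(\sqrt{17}-1)/2$. For heavier tails, at $\alpha=1$, the statistic retains a vanishing fraction of the information on scale, while the term discarded by the generalized factorization theorem retains all of it. We also determine exactly when the closed-form minimum LNRE estimator is efficient.

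## 1 Introduction

By the Fisher–Darmois–Koopman–Pitman theorem, a smooth model with fixed support has a sufficient statistic of fixed dimension only if it is an exponential family. Gayen and Kumar [7] replaced the log-likelihood by the criteria of the density power divergence and its logarithmic version, and showed that power-law families then play this role. Singh, Ghosh and Hazra [14] extended the theory to the LNRE, which has two tuning parameters $\alpha,\beta$. They identified the generalized minimal sufficient statistic $T$ of an $\mathcal M^{(\alpha,\beta)}$-family. For Student's $t$-distributions they expressed the minimum LNRE estimator (MLNREE) through $T$ in closed form. A related notion of completeness is developed in [15].

The Rao–Blackwell and Cramér–Rao theorems of [14] hold under a deformed distribution of the sample. The data, however, are drawn from the model itself. It is therefore natural to ask what a statistician who keeps only $T$ has actually lost. The LNRE makes this question particularly interesting. In [7] the model fixes the tuning parameter, and the statistic is built from sums of independent variables. For the LNRE the model fixes only $\alpha-\beta$. Each model thus has a whole curve of generalized sufficient statistics, which depend nonlinearly on a kernel density estimate, and one of them might lose nothing.

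The closest earlier results concern limit laws of estimators. At $\alpha=1$ the LNRE is a multiple of a Rényi divergence. Good behaviour there is therefore suggested by the efficiency of minimum disparity estimators (Beran [1], Tamura and Boos [16], Kuchibhotla and Basu [10]). Roy et al. [13] prove asymptotic normality for a class containing the MLNREE when $\beta=1$, when the model is discrete, or when the model is smoothed together with the data. Moments of powers of the density are used to estimate Student parameters in [6, 11], and the effect of heavy tails on kernel estimates of entropy is studied in [8].

A limit law bounds the information in a statistic only from below, because information may be stored at scales that weak convergence does not see. Convergence of Fisher information, for translations of the statistic, is known for normalized sums [2, 9] and for certain asymptotically normal nonlinear statistics [4]. We need the information on the model parameter, including cases where $\sqrt n\,T$ is not tight under any centering. We obtain it by adapting Davydov's superstructure method [3], in which the sample is randomized along a few directions. Our contributions are the following.

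- We bound the information in $T$ for a general $\mathcal M^{(\alpha,\beta)}$-family, without assuming a limit law. The bound is attained under tail conditions. If the density has no flat piece, it is the full information exactly when $\alpha=1$.
- For Student's $t$-distributions we find the limiting information on scale for all admissible $\beta$ and bandwidths, including the critical regime. This gives a necessary and sufficient condition for asymptotic sufficiency, with threshold $\nu_*=(\sqrt{17}-1)/2\approx1.56$.
- We show that, at $\alpha=1$, the information on scale is carried by the parameter-free term of the generalized likelihood.
- We characterize the efficiency of the MLNREE. Its threshold is $\nu=2$, so it differs from that of sufficiency.

Section 2 fixes the setting and Section 3 develops the perturbation argument. Section 4 treats general families and Section 5 treats Student's distributions. Section 6 concludes, and two kernel estimates are proved in the appendices.

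## 2 Preliminaries

We write $\mathcal L(\cdot)$ for a probability law, $\|\cdot\|$ for the total variation norm, and $C$ for constants not depending on $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a>0$. All our arguments apply equally along subsequences.

**Definition 2.1** ([14]). Let $S\subseteq\mathbb R$ be an open interval, let $\Lambda\subseteq\mathbb R^k$ be open, and let $\alpha\neq\beta$ be positive. An $\mathcal M^{(\alpha,\beta)}$-family consists of densities
$$f_\lambda(y)=N(\lambda)\,[h(y)+w(\lambda)^\top f(y)]^{1/(\alpha-\beta)},\qquad y\in S,\ \lambda\in\Lambda .$$
As for the regular families of [14], we take $f$ and $w$ to have $k$ components.

Fix $\lambda$, put $g=f_\lambda$, and let $Y=(Y_1,\dots,Y_n)$ be an i.i.d. sample from $g$. As in the numerical work of [14], we use the Gaussian kernel. With a nonrandom bandwidth $b=b_n$, put
$$K(z)=e^{-z^2/2},\qquad m=\sqrt{2\pi}\,nb,\qquad \widehat g(y)=\frac1m\sum_{i=1}^nK\Big(\frac{y-Y_i}{b}\Big),\qquad \gamma=\beta-1,$$
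$$\overline\phi=\frac1n\sum_{j=1}^n\phi(Y_j)\,\widehat g^{\,\gamma}(Y_j),\qquad T=\overline f\,/\,\overline h ,$$
with $T=0$ if $\overline h=0$. When $\overline h>0$, the generalized likelihood of [14] equals
$$\frac{\log\overline h}{\alpha-\beta}+\frac{\log(1+w(\lambda)^\top T)}{\alpha-\beta}+\log N(\lambda)-\frac1\alpha\log\int f_\lambda^\alpha . \tag{1}$$
The first term is free of $\lambda$, and $T$ is the generalized minimal sufficient statistic. We assume the following throughout.

**(A1)** The functions $h,f_1,\dots,f_k$ are linearly independent and $C^1$ on $S$, and $h+w(\lambda)^\top f>0$ on $S$. For some $\eta>0$, $\int(|h|+|f|)^\eta g<\infty$. The Jacobian of $w$ at $\lambda$ is nonsingular, and the family is differentiable in quadratic mean at $\lambda$ with score $u=\nabla_\lambda\log f_\lambda$.

**(A2)** $b_n^2\log n\to0$, and $nb_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$.

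Condition (A2) admits every bandwidth of order $n^{-a}$ with $0<a<1$. It makes $e^{-c/b^2}$ and $e^{-cm}$ negligible for each $c>0$.

Let $L_0^2$ be the space of mean-zero elements of $L^2(g)$, and put
$$\Delta_n(s)=n^{-1/2}\sum_{j=1}^n\{s(Y_j)-Es(Y_1)\},\qquad I=E[uu^\top].$$
We use two standard facts about a model that is differentiable in quadratic mean. The model induced by a statistic has the same property, and its score is the conditional expectation of the original score [12, Theorem 7]. Also, if the score is $s$, the log-likelihood ratio of $n$ observations for a parameter increment $t/\sqrt n$ is $t^\top\Delta_n(s)-\frac12E(t^\top s)^2+o_P(1)$ [17, Theorem 7.2].

**Definition 2.2.** The Fisher information per observation in $T$ is
$$I_n=\operatorname{Var}E[\Delta_n(u)\mid T].$$
We call $T$ *asymptotically sufficient* at $\lambda$ if $I_n\to I$. The same terms apply to other statistics.

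**Lemma 2.1.** *Let $s\in L^2_0$ and let $R_n$ be any statistics. The squares of $E[\Delta_n(s)\mid R_n]$ are uniformly integrable. If $\Delta_n(s)=\chi_n(R_n)+o_P(1)$ for measurable $\chi_n$, then $\Delta_n(s)-E[\Delta_n(s)\mid R_n]\to0$ in $L^2$.*

**Proof.** The variables $\Delta_n(s)^2$ converge in law and their means equal that of the limit. Hence they are uniformly integrable, and Jensen's inequality gives the first claim. Clip $\Delta_n(s)$ and $\chi_n(R_n)$ at $\pm M$. The clipped variables differ by $o(1)$ in $L^2$, and for large $M$ clipping changes $\Delta_n(s)$ uniformly little in $L^2$. The second claim follows because conditional expectation is the best $L^2$ approximation. $\square$

Thus $T$ is asymptotically sufficient exactly when the local log-likelihood ratios of the true model are functions of $T$ up to $o_P(1)$.

## 3 Perturbations of the sample

In this section we find small movements of the sample that the distribution of $T$ cannot detect. A *field* is a function $v\in C_c^\infty(S)$. Put
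$$Y^v=\big(Y_j+n^{-1/2}v(Y_j)\big)_{j\le n},\qquad s_v=-(vg)'/g\in L_0^2 .$$
For fixed fields $v,v_1,\dots,v_l$ and $c\in\mathbb R^l$, write $v_c=v+\sum_ic_iv_i$.

For small $\theta$, the density of $Y_1+\theta_0v(Y_1)+\sum_i\theta_iv_i(Y_1)$ equals $g$ outside a fixed compact set. On that set it is positive and has a jointly continuous derivative in $\theta$. Its scores at $\theta=0$ are $s_v,s_{v_1},\dots,s_{v_l}$. This family is therefore Lipschitz in Hellinger distance and differentiable in quadratic mean. The first property gives, for large $n$ and bounded $c$,
$$\|\mathcal L(Y^{v_c})-\mathcal L(Y^v)\|\le C|c|. \tag{2}$$
The likelihood ratios $L_n^{tv}=d\mathcal L(Y^{tv})/d\mathcal L(Y)$ have mean one and a lognormal limit of mean one, so they are uniformly integrable. Their expansion from Section 2 then gives
$$\lim_{t\to0}\limsup_{n\to\infty}E\big|t^{-1}(L_n^{tv}-1)-\Delta_n(s_v)\big|=0. \tag{3}$$

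Define the closed subspace of *lost scores*
$$\mathcal N=\{s\in L_0^2:\ E[\Delta_n(s)\mid T]\to0\text{ in }L^2\}.$$
Since $E|E[L_n^{tv}-1\mid T]|=\|\mathcal L(T(Y^{tv}))-\mathcal L(T)\|$, equation (3) and Lemma 2.1 show that
$$\|\mathcal L(T(Y^{tv}))-\mathcal L(T)\|\to0\ \text{ for every }t\quad\Longrightarrow\quad s_v\in\mathcal N. \tag{4}$$
We also note that, for locally integrable $r$,
$$\int r s_v\,g=0\ \text{ for all fields }v\quad\Longrightarrow\quad r\text{ is constant a.e.} \tag{5}$$
Indeed, mollification extends the hypothesis to $v\in C_c^1(S)$, and then $vg$ ranges over all of $C_c^1(S)$. In particular, the $s_v$ are dense in $L_0^2$.

The next lemma is proved in Appendix-A. It does not require $\overline\phi$ to converge.

**Lemma 3.1.** *Let $\phi\in C^1(S)$ and $\int|\phi|^\eta g<\infty$ for some $\eta>0$. As functions of $c$ in a compact cube,*
$$\sqrt n\,\{\overline\phi(Y^{v_c})-\overline\phi(Y)\}\longrightarrow\beta\int\phi\,s_{v_c}\,g^\beta$$
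*in the $C^1$ norm, in probability.*

**Lemma 3.2.** *Let $U$ be uniform on $[0,\delta]^k$ and independent of $Y$. Let $\zeta_n:[0,\delta]^k\to\mathbb R^k$ and $H_n:\mathbb R^k\to\mathbb R^k$ be maps depending measurably on $Y$. If $\zeta_n$ tends to the identity in $C^1$ in probability, then*
$$\|\mathcal L(H_n(\zeta_n(U)))-\mathcal L(H_n(U))\|\to0.$$

**Proof.** Condition on $Y$, and suppose that $\zeta_n$ is within $\epsilon<1/2$ of the identity in $C^1$. Then $\zeta_n$ is injective. The variable $\zeta_n(U)$ has density $(1+O(\epsilon))\delta^{-k}$ on a subset of the $\epsilon$-neighbourhood of the cube. Its total variation distance from $U$ therefore tends to zero with $\epsilon$. Applying $H_n$ and averaging over $Y$ completes the proof. $\square$

We next introduce the condition that the weighted averages estimate what they are meant to estimate.

**(C)** The functions $hg^\beta$ and $fg^\beta$ are integrable, $\int hg^\beta\ne0$, and $(\overline h,\overline f)\to(\int hg^\beta,\int fg^\beta)$ in probability.

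Under (C), put
$$\tau=\frac{\int fg^\beta}{\int hg^\beta},\qquad\psi=\frac{\beta\,g^\gamma(f-\tau h)}{\int hg^\beta},\qquad D(v)=\int\psi s_v\,g.$$
The components of $\psi$ are linearly independent and have mean zero under $g$. They need not be square integrable.

**Proposition 3.1.** *Assume (C), and let $U$ be as in Lemma 3.2. For every field $v$ there is a constant $C$ such that, for all $0<\delta\le1$,*
$$\limsup_{n\to\infty}\big\|\mathcal L(\sqrt n\,T(Y^v))-\mathcal L(\sqrt n\,T+D(v)+U)\big\|\le C\delta .$$

**Proof.** If $a^\top D$ vanishes identically, then $a^\top\psi$ is constant by (5). It is then zero, so $a=0$. Thus $D$ maps onto $\mathbb R^k$, and we may choose fields $v_1,\dots,v_k$ whose images are the standard basis. By Lemma 3.1, (C) and the quotient rule,
$$\zeta_n(c)=\sqrt n\{T(Y^{v_c})-T\}-D(v)\longrightarrow c$$
in $C^1$ in probability. Apply Lemma 3.2 with $H_n(z)=\sqrt n\,T+D(v)+z$. By (2), replacing $c=U$ with $c=0$ costs at most $C\delta$. $\square$

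## 4 Information in the generalized sufficient statistic

We now bound $I_n$ and decide when the bound equals $I$. Under (C), let
$$\mathcal V=\{a^\top\psi:a\in\mathbb R^k\}\cap L^2(g).$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V$, applied componentwise, and put $J=E[(\Pi u)(\Pi u)^\top]$.

**Theorem 4.1.** *Under (C), every element of $L_0^2$ orthogonal to $\mathcal V$ is lost. Consequently,*
$$I_n=\operatorname{Var}E[\Delta_n(\Pi u)\mid T]+o(1)\preceq J+o(1).$$

**Proof.** Suppose that $D(v)=0$. Apply Proposition 3.1 to $tv$ and to the zero field, and let $\delta\to0$. By (4), $s_v\in\mathcal N$.

Now let $r\in L_0^2$ be orthogonal to $\mathcal N$. The linear functional $v\mapsto\int rs_vg$ vanishes on the kernel of $D$, so it equals $a^\top D$ for some $a$. By (5), $r-a^\top\psi$ is constant. Its mean is zero, so $r\in\mathcal V$. Hence $\mathcal N^\perp\subseteq\mathcal V$, which gives $\mathcal V^\perp\subseteq\mathcal N$. Apply this to the components of $u-\Pi u$. $\square$

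**Theorem 4.2.** *Assume (C), and suppose that $g$ is not constant on any interval. Then $J=I$ if and only if $\alpha=1$. In particular, $T$ is not asymptotically sufficient when $\alpha\ne1$.*

**Proof.** Let $\mathcal F=\operatorname{span}(h,f_1,\dots,f_k)$ and $W=\operatorname{span}(1,u_1,\dots,u_k)$. Differentiating $\log f_\lambda$ and using (A1), we find
$$W=(h+w^\top f)^{-1}\mathcal F=g^{\beta-\alpha}\mathcal F.$$
The components of $\psi$ lie in $g^{\beta-1}\mathcal F=g^{\alpha-1}W$. If $\alpha=1$, they are $k$ independent mean-zero elements of $W$. They then span the same space as the components of $u$, and $J=I$.

Conversely, let $J=I$ and put $\rho=g^{1-\alpha}$. Each $u_i$ lies in $\mathcal V$, so $\rho u_i\in W$. The symmetric bilinear form $E[\rho ss']$ is therefore finite on $\operatorname{span}(u_1,\dots,u_k)$. Choose an orthonormal basis that diagonalizes it, and let $s$ be one of the basis elements. Expanding $\rho s$ in $W$ gives $\rho s=cs+a$ for constants $c,a$.

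The function $s$ is continuous with mean zero on an interval, so it vanishes somewhere. Hence $a=0$, and $\rho=c$ on the nonempty open set $\{s\ne0\}$. This forces $\alpha=1$. $\square$

When a limit law exists at scale $n^{-1/2}$, it determines the information, whether or not it is normal.

**Theorem 4.3.** *Assume (C). Let $Z_n=\sqrt n(T-\tau_n)$ with nonrandom $\tau_n$. If $(\Delta_n(u),Z_n)$ converges in law to $(\Delta,Z)$, then $I_n\to\operatorname{Var}E[\Delta\mid Z]$.*

**Proof.** Convolution with a fixed density turns weak convergence into total variation convergence. Hence $\mathcal L(Z_n+D(v)+U)$ converges in total variation. Since $\delta$ is arbitrary in Proposition 3.1, the sequence $\mathcal L(Z_n(Y^v))$ is Cauchy for every field $v$.

By (3), the signed measures $M_n^s(B)=E[\Delta_n(s)1\{Z_n\in B\}]$ are then Cauchy for $s=s_v$. The bound $\|M_n^s\|\le(Es^2)^{1/2}$ and density extend this to all $s\in L_0^2$.

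Thus $P_n=\mathcal L(Z_n)$ and $M_n^u$ converge in total variation. Weak convergence identifies their limits as $P=\mathcal L(Z)$ and $rP$, where $r(Z)=E[\Delta\mid Z]$. Let $r_n=dM_n^u/dP_n$. For every bounded $\tilde r$,
$$\int|r_n-\tilde r|\,dP_n\to\int|r-\tilde r|\,dP,$$
and $\tilde r(Z_n)\to\tilde r(Z)$ in law. Letting $\tilde r$ approach $r$ shows that $r_n(Z_n)\to r(Z)$ in law. Lemma 2.1 gives convergence of the second moments. $\square$

To verify (C) and show that $J$ is attained, we use the following estimates. They are proved in Appendix-B by the Efron–Stein inequality [5].

**Proposition 4.1.** *Let $S=\mathbb R$ and let $\phi$ be continuous, with $|\phi|\le\omega$. Suppose that $\omega\ge1$ and that $\log\omega$ and $\log g$ are Lipschitz. For constants $M_n\to\infty$, put $\phi_n=\phi1\{\omega\le M_n\}$ and $\omega_n=\min(\omega,M_n)$.*

1. *Let $\int\omega g^\beta<\infty$. If $\gamma\le0$ or $m^{-\gamma}E\omega_n\to0$, then $\overline{\phi_n}\to\int\phi g^\beta$ in $L^1$. For $\gamma>0$ one always has $E|\overline{\phi_n}|\le C(1+m^{-\gamma}E\omega_n)$.*
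2. *Let $\int\omega^2g^{2\beta-1}<\infty$. If $\gamma\le0$ or $m^{-2\gamma}E\omega_n^2\to0$, then*
$$\sqrt n\,(\overline{\phi_n}-E\overline{\phi_n})-\beta\Delta_n(\phi g^\gamma)\to0\quad\text{in }L^2.$$

**Theorem 4.4.** *Suppose that the hypotheses of Proposition 4.1(2) hold with some $\omega\ge|h|+|f|$, that $nP(\omega(Y_1)>M_n)\to0$, and that $\int hg^\beta\ne0$. Then (C) holds and $I_n\to J$.*

**Proof.** With probability tending to one, no observation is truncated. By the Cauchy–Schwarz inequality, part (1) of the proposition applies and gives (C). Part (2) and the delta method give $\sqrt n(T-\tau_n)=\Delta_n(\psi)+o_P(1)$ for suitable constants $\tau_n$. Now apply Lemma 2.1 and Theorem 4.1. $\square$

## 5 The family of Student's $t$-distributions

Let $f_\lambda$ be the Student density with location $\mu$, scale $\sigma$ and known $\nu\ge1$. These densities form an $\mathcal M^{(\alpha,\beta)}$-family satisfying (A1), with
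$$\beta=\alpha+\frac2{\nu+1},\qquad h=1,\qquad f=(y,y^2)^\top,\qquad w=\frac{(-2\mu,\,1)^\top}{\nu\sigma^2+\mu^2}.$$
As in [14], we assume $\beta>3/(\nu+1)$, which is the condition for (1) to be finite. With $A_r=\overline{y^r}$, the statistic is $T=(T_1,T_2)=(A_1/A_0,A_2/A_0)$.

Standardizing the sample transforms $T$ bijectively and replaces $b$ by $b/\sigma$. The information at $(\mu,\sigma)$ is therefore $\sigma^{-2}$ times the information at $(0,1)$ with bandwidth $b/\sigma$. So we take $(\mu,\sigma)=(0,1)$. Then
$$u_\mu=\frac{(\nu+1)y}{\nu+y^2},\qquad u_\sigma=\frac{\nu(y^2-1)}{\nu+y^2},\qquad I=\operatorname{diag}\Big(\frac{\nu+1}{\nu+3},\frac{2\nu}{\nu+3}\Big).$$

### 5.1 The limiting information

Put $p=\beta(\nu+1)$, $q=(2\beta-1)(\nu+1)$ and $a_r=\int y^rg^\beta$. Then $\tau_2=a_2/a_0=\nu/(p-3)$. The components of $\psi$ are $\psi_\mu$ and $2\tau_2\psi_\sigma$, where
$$\psi_\mu=\frac{\beta yg^\gamma}{a_0},\qquad\psi_\sigma=\frac{\beta(y^2-\tau_2)g^\gamma}{2a_2}.$$
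Integration by parts gives $E[\psi_\mu u_\mu]=E[\psi_\sigma u_\sigma]=1$. The second moment $V_\mu$ of $\psi_\mu$ is finite exactly when $q>3$, and the second moment $V_\sigma$ of $\psi_\sigma$ exactly when $q>5$. In those cases,
$$V_\mu=\frac{\beta^2Q\,\nu}{q-3},\qquad V_\sigma=\frac{\beta^2Q}4\Big[\frac{3(p-3)^2}{(q-3)(q-5)}-\frac{2(p-3)}{q-3}+1\Big],$$
where, with $\mathrm B$ the beta function,
$$Q=\frac{\mathrm B(\frac12,\frac{q-1}2)\,\mathrm B(\frac12,\frac\nu2)}{\mathrm B(\frac12,\frac{p-1}2)^2}.$$

The largest observations have size $n^{1/\nu}$, and the kernel estimate at each of them is about $1/m$. Their contribution to $\sqrt nA_2$ has order
$$\kappa_n=n^{2/\nu-1/2}\,m^{-\gamma}.$$
If $q>5$ and $\nu\ge4$, then $\kappa_n\to0$. This is clear for $\gamma>0$. For $\gamma\le0$ it follows from $0\le-\gamma<(\nu-4)/(2\nu+2)$ and $m=o(n)$.

For $\nu<4$, the variable $Y_1^2$ has a Pareto-type tail of index $\nu/2<2$. By the classical stable limit theorem there are constants $d_n$ such that
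$$\xi_n=(2a_2)^{-1}n^{-2/\nu}\sum_jY_j^2-d_n$$
converges in law to a nondegenerate $(\nu/2)$-stable variable $\xi$. For $\nu\ge4$, set $\xi_n=\xi=0$.

**Theorem 5.1.** *The matrix $I_n$ is diagonal, and its entries behave as follows.*

1. *If $\nu\ge2$ or $\kappa_n$ is bounded, then $I_n^{\mu\mu}\to1/V_\mu$. This limit is zero when $q\le3$.*
2. *If $q>5$ and $\kappa_n\to\kappa<\infty$, then*
$$I_n^{\sigma\sigma}\to V_\sigma^{-2}\operatorname{Var}E[G\mid G+\kappa\xi],$$
*where $G\sim N(0,V_\sigma)$ is independent of $\xi$. The limit is $1/V_\sigma$ if $\kappa=0$, and lies strictly between $0$ and $1/V_\sigma$ if $\kappa>0$.*
3. *If $q\le5$ or $\kappa_n\to\infty$, then $I_n^{\sigma\sigma}\to0$.*

**Proof.** The reflection $Y\mapsto-Y$ changes the signs of $T_1$ and $\Delta_n(u_\mu)$ and fixes $T_2$ and $\Delta_n(u_\sigma)$. Hence $I_n$ is diagonal.

We apply Proposition 4.1 to $y^r$ with $\omega=(1+|y|)^r$. For $r=1,2$ we truncate at $|y|\le L_n$, and use
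$$E\min(1+|Y_1|,1+L)^a=\begin{cases}O(\log L),&a\le\nu,\\ O(L^{a-\nu}),&a>\nu.\end{cases} \tag{6}$$
Unless stated otherwise, $L_n=n^{1/\nu}\log n$, so that with probability tending to one no observation is truncated. Note that $\nu<2$ implies $\gamma>0$. Part (1) of the proposition gives, in probability,
$$A_0\to a_0,\qquad A_1\to0,\qquad A_2=O_P(1+\kappa_nn^{-1/2}\log n). \tag{7}$$
If $\nu\ge2$ or $\kappa_n$ is bounded, it also gives $A_2\to a_2$, so that (C) holds. If in addition $q>3$, part (2) applies to $A_1$, whose truncated mean is zero by symmetry. Then
$$\sqrt n\,T_1=\Delta_n(\psi_\mu)+o_P(1). \tag{8}$$

Put $\ell_n=n^{1/\nu}/\log n$. The probability that some observation with $|Y_j|>\ell_n$ has another within distance one is at most $Cn^2\ell_n^{-2\nu-1}\to0$. Thus, with probability tending to one, all such observations are isolated, and $m\widehat g(Y_j)-1$ is negligible at each of them.

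*Part (1).* By parity, $\Pi u_\mu=\psi_\mu/V_\mu$ if $q>3$. If $q\le3$, then $\mathcal V=\{0\}$. Apply Theorem 4.1, equation (8) and Lemma 2.1.

*Part (2).* We claim that, for some constants $a_{2,n}$,
$$\sqrt n(A_2-a_{2,n})=\beta\Delta_n(y^2g^\gamma)+2a_2\kappa_n\xi_n+o_P(1). \tag{9}$$
For $\nu\ge4$ this is Proposition 4.1(2). For $\nu<4$, truncate at $\ell_n$ instead. The proposition applies because
$$m^{-2\gamma}\ell_n^{4-\nu}=\kappa_n^2(\log n)^{\nu-4}\to0.$$
By isolation, the omitted terms contribute $\kappa_nn^{-2/\nu}\sum_jY_j^21\{|Y_j|>\ell_n\}+o_P(1)$ to $\sqrt nA_2$. The complementary sum $n^{-2/\nu}\sum_jY_j^21\{|Y_j|\le\ell_n\}$ has variance $O((\log n)^{\nu-4})$. This proves (9), and (C) shows that $a_{2,n}\to a_2$.

Proposition 4.1(2) also applies to $A_0$. The delta method now gives constants $\tau_{2,n}$ with
$$\sqrt n\,(T_2-\tau_{2,n})/(2\tau_2)=\Delta_n(\psi_\sigma)+\kappa_n\xi_n+o_P(1).$$
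The variable $\xi_n$ is asymptotically independent of any finite set of sums $\Delta_n(s)$ with $s\in L_0^2$. Indeed, every joint limit is infinitely divisible. Its Lévy measure lies on the $\xi$-axis, and its Gaussian part vanishes in that coordinate.

By parity, the limit of (8) is independent of the limits of $\Delta_n(u_\sigma)$ and $\Delta_n(\psi_\sigma)$. The latter two have covariance one. Theorem 4.3 therefore gives the stated formula.

If $\kappa>0$, the pair $(G,G+\kappa\xi)$ has a joint density. So $G$ is not a function of $G+\kappa\xi$, and the limit is below $1/V_\sigma$. It is positive because $E[G\mid G+\kappa\xi=z]$ is $-V_\sigma$ times the logarithmic derivative of the density of $G+\kappa\xi$.

*Part (3).* Passing to subsequences, we may suppose that $\kappa_n$ converges in $[0,\infty]$.

**Case-I:** Let $q\le5$, and let either $\nu\ge2$ or $\kappa_n$ be bounded. Then (C) holds and $\mathcal V$ contains only odd functions. Theorem 4.1 gives $u_\sigma\in\mathcal N$.

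**Case-II:** Otherwise $\kappa_n\to\infty$, and either $\nu<2$ or $q>5$. In both situations $\nu<4$ and $\gamma>0$. Here (C) may fail. We show instead that a slight movement of one observation can imitate a change of scale.

Let $X$ be the observation of largest modulus. Both $|X|/n^{1/\nu}$ and its reciprocal are $O_P(1)$. Given the index and sign of $X$ and all other observations, $|X|$ has density proportional to $g$ on some half-line $(M,\infty)$. For $a\ge1$,
$$g(x/a)\ge g(x),\qquad\int_{aM}^\infty g\ge a^{-\nu}\int_M^\infty g.$$
The conditional laws of $|X|$ and $a|X|$ therefore have overlap at least $a^{-\nu-1}$. Consequently, replacing $X$ by $(1+c_2)X$, with $c_2\ge0$, changes the law of the sample by at most $Cc_2$.

Let $v$ be an odd field, so that $s_v$ is even. Choose a field $v_1$ with $\beta\int ys_{v_1}g^\beta=a_0$, which is possible by (5). For $c\in[0,\delta]^2$, form $Y^{(c)}$ by replacing $X$ with $(1+c_2)X$ and then moving the sample along $v+c_1v_1$. By the preceding bound and (2),
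$$\|\mathcal L(Y^{(c)})-\mathcal L(Y^v)\|\le C\delta. \tag{10}$$

Put $e_n=1/(nm^\gamma)$. With probability tending to one, $X$ is isolated and far from the supports of the fields. Stretching only increases its distance from the other points. Hence, up to an error negligible in $C^1$,
$$A_r(Y^{(c)})=A_r(Y^{v+c_1v_1})+e_nX^r\{(1+c_2)^r-1\},\qquad r=0,1,2.$$
We have $e_nX=o_P(1)$ and $e_nX^2\le A_2$. Lemma 3.1 and (7) therefore give, in $C^1$,
$$\begin{aligned}T_1(Y^{(c)})&=T_1+\frac{c_1}{\sqrt n}+\frac{e_nX}{A_0}c_2+o_P(n^{-1/2}),\\ T_2(Y^{(c)})&=T_2+\frac{e_nX^2}{A_0}\{(1+c_2)^2-1\}+O_P\Big(\frac{1+A_2}{\sqrt n}\Big).\end{aligned}$$
Let $H_n(c)$ be the right-hand side without the remainders. It is invertible on $\{c_2>-1\}$ and does not depend on $v$. Solve $H_n(\zeta_n(c))=T(Y^{(c)})$, first for the second coordinate and then for the first. In $C^1$ this yields
$$\zeta_{n,2}(c)=c_2+O_P\Big(\frac{1+A_2}{\sqrt n\,e_nX^2}\Big),\qquad\zeta_{n,1}(c)=c_1+o_P(1)+O_P\Big(\frac{1+A_2}{|X|}\Big).$$
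By (7), the two fractions are
$$O_P(\kappa_n^{-1}+n^{-1/2}\log n)\quad\text{and}\quad O_P(n^{-1/\nu}+n^{1/\nu-1}m^{-\gamma}\log n).$$
Both tend to zero, because $\nu\ge1$ and $\gamma>0$.

Lemma 3.2 and (10) show that $\mathcal L(T(Y^v))$ is within $C\delta+o(1)$ of $\mathcal L(H_n(U))$. The same holds for the zero field. Letting $\delta\to0$ and using (4), we obtain $s_v\in\mathcal N$ for every odd field.

Finally, take $v(y)=y\chi(y/M)$, where $\chi$ is an even smooth cutoff equal to one near zero. As $M\to\infty$, $s_v\to u_\sigma$ boundedly. Since $\mathcal N$ is closed, $u_\sigma\in\mathcal N$. $\square$

We can now characterize asymptotic sufficiency. Consistency is not assumed.

**Theorem 5.2.** *For Student's $t$-distributions with $\nu\ge1$, the statistic $T$ is asymptotically sufficient if and only if*
$$\alpha=1\qquad\text{and}\qquad n^{(\nu^2+\nu-4)/(4\nu)}\,b_n\to\infty. \tag{11}$$
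*Such a choice of tuning parameters and bandwidth exists if and only if $\nu>\nu_*=(\sqrt{17}-1)/2$.*

**Proof.** Suppose that $I_n\to I$. The Cauchy–Schwarz inequality gives $1/V_\sigma\le I^{\sigma\sigma}$. Parts (2) and (3) of Theorem 5.1, applied along subsequences, then force $q>5$ and $\kappa_n\to0$. Thus (C) holds, and Theorem 4.2 gives $\alpha=1$.

At $\alpha=1$ we have $\gamma=2/(\nu+1)$ and $q=\nu+5$, and
$$\kappa_n^{-(\nu+1)/2}=\sqrt{2\pi}\,n^{(\nu^2+\nu-4)/(4\nu)}b_n.$$
So (11) is necessary. Moreover $g^\gamma\propto(\nu+y^2)^{-1}$, which gives $(\psi_\mu,\psi_\sigma)^\top=I^{-1}u$. Parts (1) and (2) of Theorem 5.1 then show that (11) is sufficient. A bandwidth satisfying both (A2) and (11) exists exactly when $\nu^2+\nu-4>0$. $\square$

**Example 5.1.** For $\nu=3$ and $b_n\asymp n^{-1/5}$, Theorem 5.1 gives the following limiting fractions of the full information.

| $\beta$ | $(3/4,\,7/8]$ | $1$ | $5/4$ | $3/2$ | $2$ |
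|---|---|---|---|---|---|
| location | 0 | 0.5 | 0.922 | 1 | 0.893 |
| scale | 0 | 0 | 0.671 | 1 | 0.735 |

The fraction for scale is zero for every $\beta\le9/8$, whatever the bandwidth. This includes the whole range $0.85\le\beta\le1.02$ used for $\nu=3$ in [14]. Those simulations concern samples of size 50, mostly contaminated. The present result gives the large-sample cost of these choices at the model.

### 5.2 The term discarded by the factorization

If $\alpha=1$ and $\nu\le\nu_*$, then $\kappa_n\to\infty$, and $T$ retains a vanishing fraction of the information on scale. That information can be found in the first term of (1), which the generalized sufficiency principle treats as irrelevant.

**Theorem 5.3.** *Let $\alpha=1$ and $\nu\ge1$. The information per observation on $\sigma$ in $\overline h$ alone tends to $I^{\sigma\sigma}$. If $nb_n^2\to\infty$, the pair $(\overline h,T_1)$ is asymptotically sufficient.*

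**Proof.** Proposition 4.1(2) gives $\sqrt n(\overline h-E\overline h)=\beta\Delta_n(g^\gamma)+o_P(1)$. Both $g^\gamma$ and $u_\sigma$ are nonconstant affine functions of $(\nu+y^2)^{-1}$. Lemma 2.1 proves the first claim.

If $nb_n^2\to\infty$, then $m^{-2\gamma}n^{2/\nu-1}\to0$, because $2/\nu-1\le2/(\nu+1)$. By (6), Proposition 4.1(2) applies to $A_1$ when $L_n/n^{1/\nu}\to\infty$ slowly enough. Hence (8) holds, and Lemma 2.1 proves the second claim. $\square$

### 5.3 Efficiency of the MLNREE

In our notation, the MLNREE of [14] is $\widehat\mu=T_1$ and $\widehat\sigma^2=(T_2-T_1^2)/\tau_2$. We call it *efficient* if $\sqrt n(\widehat\lambda-\lambda)=I^{-1}\Delta_n(u)+o_P(1)$.

**Theorem 5.4.** *The MLNREE is efficient if and only if*
$$\alpha=1,\qquad nb_n^4\to0,\qquad n^{\nu-1}b_n^{2\nu}\to\infty. \tag{12}$$
*These conditions can be met if and only if $\nu>2$.*

**Proof.** Put $R=m^{1/(\nu+1)}$. The bandwidth conditions in (12) say that $\sqrt n(b^2+R^{-\nu})\to0$. Since $n^{\nu-1}b^{2\nu}=n^{\nu/2-1}(nb^4)^{\nu/2}$, they are compatible exactly when $\nu>2$. Under (12), $\kappa_n=n^{2/\nu-1/2}R^{-2}\to0$.

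Efficiency implies asymptotic sufficiency, by Lemma 2.1. In both directions we may therefore assume that $\alpha=1$ and $\kappa_n\to0$. Then $\tau_2=1$ and $0<\gamma\le1$.

Let $\phi=y^2-1$. Choose $L_n/n^{1/\nu}\to\infty$ so slowly that Proposition 4.1(2) applies, and put $B_n=E\overline{\phi_n}$. Together with (8), the proposition gives
$$\sqrt n(\widehat\sigma^2-1)=2\Delta_n(\psi_\sigma)+\sqrt nB_n/A_0+o_P(1).$$
Thus efficiency is equivalent to $\sqrt nB_n\to0$.

Let $K_i=K((y-Y_i)/b)$ and $N(y)=\sum_{i<n}K_i$. Its mean is $t(y)=(1-1/n)\,m\,g_b(y)$, where $g_b$ is the convolution of $g$ with the $N(0,b^2)$ density. Put $d(y)=E(1+N(y))^\gamma-t(y)^\gamma$. Then
$$B_n=(1-1/n)^\gamma\int_{|y|\le L_n}\phi\,g\,g_b^\gamma+m^{-\gamma}\int_{|y|\le L_n}\phi\,g\,d. \tag{13}$$

Since $|g''|+|g^{(4)}|\le Cg$ and $\log g$ is Lipschitz, we have $g_b=g+b^2g''/2+O(b^4g)$. Also $\int\phi g^\beta=0$, and removing the truncation costs $O(L_n^{-\nu})=o(1/n)$. The first term of (13) is therefore $(c_0+o(1))b^2+o(1/n)$, where
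$$c_0=\frac\gamma2\int\phi g^\gamma g''=-\frac\gamma2\int(\phi g^\gamma)'g'>0.$$
The sign holds because $\phi g^\gamma$ increases and $g$ decreases in $|y|$.

For the second term, Jensen's inequality and independence give
$$t^{\gamma+1}\le EN^{\gamma+1}=\sum_iE[K_iN^\gamma]\le\sum_iEK_i\;E(1+N-K_i)^\gamma\le t\,E(1+N)^\gamma.$$
Using also the concavity of $x^\gamma$, we obtain
$$\max(0,1-t^\gamma)\le d\le(1+t)^\gamma-t^\gamma\le(1+t)^{\gamma-1}.$$
Here $t\asymp mg$. The region $|y|\le1$ contributes $O(1/m)=o(R^{-\nu})$, and outside it the integrand is nonnegative. For a large constant $M$, we have $d\ge1/2$ on $MR\le|y|\le2MR$. This region lies below $L_n$ and contributes at least a positive multiple of $R^{-\nu}$. If $\nu>2$, the whole region $|y|>1$ contributes at most
$$\frac Cm\int_1^Ry^2g^\gamma+\frac C{R^2}\int_R^\infty y^2g=O(R^{-\nu}).$$
Hence $B_n\ge(b^2+R^{-\nu})/C$ for large $n$, with a matching upper bound when $\nu>2$. $\square$

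## 6 Concluding remarks

Among the generalized sufficient statistics that the LNRE attaches to a power-law model without flat pieces, only the one with $\alpha=1$ can be both consistent and asymptotically sufficient for the actual sample. Whether it is so depends on the tails. For Student's $t$-distributions there are three ranges. If $\nu>2$, a suitable bandwidth makes the closed-form MLNREE as efficient as maximum likelihood. If $\nu_*<\nu\le2$, the statistic can retain all the information, but the MLNREE cannot be efficient. If $1\le\nu\le\nu_*$, which includes the Cauchy family, no tuning makes $T$ asymptotically sufficient, although replacing $T_2$ by $\overline h$ does.

Our results concern the uncontaminated model, the Gaussian kernel and nonrandom bandwidths satisfying (A2). Data-driven bandwidths and families with parameter-dependent support, such as Student's $r$-distributions, are not covered.

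## Appendix-A: Proof of Lemma 3.1

By including $v$ among the $v_i$, we may assume that $v=0$ and that the cube contains the origin. It then suffices to prove uniform convergence of each partial derivative. Let $\dot v$ be the field of the coordinate being differentiated. Put $x_j=Y_j+n^{-1/2}v_c(Y_j)$ and
$$G_j=\frac1m\sum_iK\Big(\frac{x_j-x_i}b\Big),\qquad\dot G_j=\frac1m\sum_iK'\Big(\frac{x_j-x_i}b\Big)\frac{\dot v(Y_j)-\dot v(Y_i)}b.$$
The partial derivative of $\sqrt n\,\overline\phi(Y^{v_c})$ is
$$\frac1n\sum_j\big[\phi'(x_j)\dot v(Y_j)G_j^\gamma+\gamma\phi(x_j)G_j^{\gamma-1}\dot G_j\big]. \tag{14}$$

Choose a compact interval $S_1\subset S$ whose interior contains the supports of all the fields. For $Y_j\notin S_1$, the first summand vanishes and $\dot G_j$ is negligible. Moreover $1/m\le G_j\le n/m$, and $\max_j|\phi(Y_j)|\le n^{2/\eta}$ with probability tending to one. These indices can therefore be ignored.

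For $Y_j\in S_1$, put $z_{ij}=(Y_j-Y_i)/b$. Let $H(z)$ be any of $K(z)$, $zK'(z)$ and $K(z/2)$. Given $Y_j$, the sum $\sum_iH(z_{ij})$ has bounded independent terms and variance $O(m)$. Bernstein's inequality, a union bound over $j$ and the continuity of $g$ give
$$\max_{j:\,Y_j\in S_1}\Big|\frac1m\sum_iH(z_{ij})-\frac{g(Y_j)}{\sqrt{2\pi}}\int H\Big|\to0\quad\text{in probability}. \tag{15}$$
Uniformly in $c$,
$$\frac{x_j-x_i}b=z_{ij}\{1+O(n^{-1/2})\},\qquad\frac{\dot v(Y_j)-\dot v(Y_i)}b=\dot v'(Y_j)z_{ij}+O(bz_{ij}^2).$$
Dropping the remainders changes each summand of $G_j$ or $\dot G_j$ by at most $C(n^{-1/2}+b)K(z_{ij}/2)/m$. Since $\int zK'=-\int K$, equation (15) gives, uniformly in $j$ and $c$,
$$G_j=g(Y_j)+o_P(1),\qquad\dot G_j=-\dot v'(Y_j)g(Y_j)+o_P(1).$$
The density $g$ is bounded away from zero on $S_1$. Hence (14) converges uniformly to $\int(\phi'\dot v-\gamma\phi\dot v')g^\beta$. Integration by parts turns this into $\beta\int\phi s_{\dot v}g^\beta$. $\square$

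## Appendix-B: Proof of Proposition 4.1

If $N$ is a sum of independent $[0,1]$-valued variables with mean $t$, then
$$E(1+N)^a\le C_a(1+t)^a\qquad\text{for every real }a. \tag{16}$$
For $a>0$ this follows from $Ee^{N/(1+t)}\le e^{e-1}$. For $a<0$ it follows from $P(N\le t/2)\le e^{-t/8}$. Since $\log g$ is Lipschitz, $EK((y-Y_1)/b)\asymp bg(y)$ uniformly in $y$ and $b\le2$. Put
$$K_j=K\Big(\frac{y-Y_j}b\Big),\qquad N(y)=\sum_{j<n}K_j,\qquad N_j=\sum_{i<n}K\Big(\frac{Y_j-Y_i}b\Big)\ge1\quad(j<n).$$

*Part (1).* Given $Y_n=y$, we have $\widehat g(y)=(1+N(y))/m\to g(y)$ in probability. By (16), the $L^4$ norm of $\widehat g^{\,\gamma}(y)$ is at most $C(g(y)+1/m)^\gamma$. Hence $\widehat g^{\,\gamma}(y)\to g^\gamma(y)$ in $L^2$. Furthermore,
$$\omega_n\,(g+1/m)^\gamma\le C\omega g^\gamma+Cm^{-\gamma}\omega_n1\{\gamma>0\}. \tag{17}$$
This gives the bound on $E|\overline{\phi_n}|$. Dominated convergence for the first term of (17), and the hypothesis for the second, give
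$$E\big[|\phi_n(Y_n)|\,|\widehat g^{\,\gamma}(Y_n)-g^\gamma(Y_n)|\big]\to0.$$
The law of large numbers completes this part.

*Part (2).* Keep $b$ and $m$ fixed and add a point $y$ to $Y_1,\dots,Y_{n-1}$. The sum $\sum_j\phi_n(Y_j)\widehat g^{\,\gamma}(Y_j)$ changes by
$$F_n(y)=m^{-\gamma}\Big[\phi_n(y)(1+N(y))^\gamma+\sum_{j<n}\phi_n(Y_j)\{(N_j+K_j)^\gamma-N_j^\gamma\}\Big].$$
The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$ whenever each $Z_i$ is a function of the variables other than $Y_i$. It gives
$$\operatorname{Var}\big[\sqrt n\,\overline{\phi_n}-\beta\Delta_n(\phi g^\gamma)\big]\le\int E\{F_n(y)-\beta\phi(y)g^\gamma(y)\}^2g(y)\,dy. \tag{18}$$

We first bound $F_n(y)$. Since $0\le K_j\le1\le N_j$,
$$|(N_j+K_j)^\gamma-N_j^\gamma|\le CN_j^{\gamma-1}K_j.$$
Expand the fourth power of $\sum_j\omega_n(Y_j)N_j^{\gamma-1}K_j$, and in each term condition on the at most four points whose indices occur. For each such index, $N_j$ lies between $1+N'$ and $4+N'$, where $N'$ is the kernel sum over the remaining points. Hölder's inequality and (16) give
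$$\Big\|\sum_j\omega_n(Y_j)N_j^{\gamma-1}K_j\Big\|_{L^4}\le C\Big\|\sum_j\omega_n(Y_j)(1+mg(Y_j))^{\gamma-1}K_j\Big\|_{L^4}.$$
The logarithms of $\omega_n$ and $1+mg$ are Lipschitz uniformly in $n$. Moving their argument from $Y_j$ to $y$ thus costs a factor $e^{Cb|z|}$, where $z=(y-Y_j)/b$. Also $e^{Cb|z|}K(z)\le C'K(z/2)$. Another application of (16), with bandwidth $2b$, yields
$$\|F_n(y)\|_{L^4}\le C\omega_n(y)\,(g(y)+1/m)^\gamma. \tag{19}$$

Now fix $y$. On $|z|>1/b$ the constant $C'$ may be replaced by $o(1)$, so points with $|Y_j-y|>1$ contribute $o_P(1)$ to $F_n(y)$. For the other points, (15) gives $N_j/m=g(Y_j)+o_P(1)$ uniformly. Their contribution is therefore
$$\frac\gamma m\sum_{|Y_j-y|\le1}K_j\{\phi(Y_j)g^{\gamma-1}(Y_j)+o_P(1)\}\longrightarrow\gamma\phi(y)g^\gamma(y).$$
The first term of $F_n(y)$ tends to $\phi(y)g^\gamma(y)$. Thus $F_n(y)\to\beta\phi(y)g^\gamma(y)$ in probability, and by (19) also in $L^2$. Finally, (17), (19) and the hypotheses show, as in part (1), that the right-hand side of (18) tends to zero. $\square$
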